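# The minimax theorem is strictly weaker than linear programming duality for real data over RCA₀*

Claude

*Autonomous unpublished manuscript*

**Abstract** Adler (2013) derived Farkas' Lemma, and hence linear programming duality, from the Minimax Theorem together with Gaussian elimination. We show that for real data some such extra ingredient is unavoidable over $\mathsf{RCA}_0^*$, the weak base theory of reverse mathematics, and we determine its exact strength. Over this theory, Farkas' Lemma and the Strong Duality Theorem for real matrices of size $n$ are each equivalent to $\Sigma^0_1$ induction up to $n$. The Minimax Theorem for size $n$ is equivalent to the statement that either this induction or weak König's lemma holds. There is a nonstandard model in which every finite game has an equilibrium, while a linear program in two variables and its dual attain the optimal values 1 and 0. Even if weak König's lemma and all true $\Pi^0_2$ sentences are granted, induction up to a computable bound $f(n)$ provably yields duality for size $n$ if and only if $f(n)\ge n^{\Omega(1)}$.

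**Keywords** Linear programming · Zero-sum games · Minimax theorem · Farkas' lemma · Duality gap · Reverse mathematics

## 1 Introduction

We ask how much must be added to the Minimax Theorem in order to obtain the Strong Duality Theorem of linear programming (LP). For $A\in\mathbb R^{m\times d}$, $b\in\mathbb R^m$ and $c\in\mathbb R^d$, take the problem

$$\min\ c^\top x\quad\text{s.t.}\quad Ax\ge b,\quad x\ge0 \tag{1}$$

and its dual

$$\max\ b^\top y\quad\text{s.t.}\quad A^\top y\le c,\quad y\ge 0. \tag{2}$$

A *solution* of the game with skew-symmetric payoff matrix $P$ is a vector $z\ge0$ with $Pz\ge0$ and $e^\top z=1$, where $e$ is the all-ones vector. Dantzig (1951) attached to (1–2) the game

$$P=\begin{pmatrix}0&A&-b\\-A^\top&0&c\\b^\top&-c^\top&0\end{pmatrix}. \tag{3}$$

A solution $z=(y,x,t)$ gives optimal solutions of (1–2) if $t>0$, and shows that one of the two problems is infeasible if $b^\top y>c^\top x$. In the remaining case, $t=b^\top y-c^\top x=0$, Dantzig's argument gives no conclusion.

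The traditional way to avoid this case invokes Farkas' Lemma, which proves duality by itself. Adler (2013) replaced this circular argument with the chain

$$\text{Minimax}\Rightarrow\text{Ville}\Rightarrow\text{Gordan}\Rightarrow\text{Tucker}\Rightarrow\text{Farkas}. \tag{4}$$

Three of the four steps are plain substitutions. The step from Gordan to Tucker also selects a maximal support and eliminates variables. Von Stengel (2024) simplified this step. Brooks and Reny (2023), von Stengel (2024), and Adler and von Stengel (2026) gave games that always resolve (1–2). Like Adler's single-game reduction, these use a sufficiently large a priori bound. One may hope for a derivation that needs neither elimination nor such a bound.

As von Stengel (2024) observes, any two true statements are logically equivalent, so the question has content only when the auxiliary reasoning is restricted. We use the theory $\mathsf{RCA}_0^*$ of Simpson and Smith (1986) for this purpose. It allows classical logic, matrix algebra, determinants, and finite combinatorial arguments of exponential or doubly exponential size. It proves LP duality for rational data, and it proves the three substitution steps of (4) for real data.

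We show that for real data it does not prove the remaining step, and that it admits no other derivation of duality from the Minimax Theorem. We then identify the missing principle and prove matching upper and lower bounds on how much of it is needed.

## 2 Setup, and summary of the results

The theory $\mathsf{RCA}_0^*$ speaks of natural numbers and sets of natural numbers. Finite objects are coded by numbers, and functions by sets. A formula is $\Sigma^0_1$ if it has the form $\exists s\,\theta$ with all quantifiers in $\theta$ bounded; number and set parameters are allowed. We call a property *decidable* if both it and its negation are $\Sigma^0_1$.

The axioms are the basic laws of addition, multiplication and exponentiation, together with set existence and induction for decidable properties. The theory permits definition by recursion when the values are bounded in advance by a given function. It also proves *collection*: if each $i\le n$ has a witness to a $\Sigma^0_1$ formula, then witnesses can be found below a common bound. See Simpson and Smith (1986) for these facts.

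A *real matrix* $A$ is a sequence of rational matrices $A[k]$ of a fixed size such that, for $l\ge k$, the entries of $A[k]-A[l]$ are at most $2^{-k}$ in absolute value. Real vectors and real numbers are special cases. A real number $\alpha$ is positive if $\alpha[k]>2^{-k}$ for some $k$, and is zero if neither $\alpha$ nor $-\alpha$ is positive. This is the usual coding (Simpson 2009). Besides the laws of ordered fields, we use two facts.

- **(R1)** A finite list of polynomials can be evaluated at a real vector, and the result is a real vector. Polynomial identities remain valid, and finite sums of nonnegative reals are nonnegative. This follows from the rational case and explicit Lipschitz bounds.
- **(R2)** If all entries of a real vector are positive, then they all exceed $2^{-k}$ for a single $k$. This follows from collection.

Two further principles will appear. *Weak König's lemma*, WKL, is the compactness principle that every infinite binary tree has an infinite path. *Induction up to $n$*, written $\mathrm{Ind}(n)$, says that for every $\Sigma^0_1$ formula $\varphi$,

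$$\varphi(0)\ \wedge\ \forall i<n\,\big(\varphi(i)\to\varphi(i+1)\big)\ \to\ \varphi(n).$$

It is a single statement, since it suffices to take $\varphi(i)$ to be $\exists s\,(i,s)\in X$ and to quantify over $X$. Adding $\forall n\,\mathrm{Ind}(n)$ to $\mathsf{RCA}_0^*$ gives the more familiar theory $\mathsf{RCA}_0$.

We compare two groups of statements about real data. A statement holds *for size $n$* if it holds whenever the given matrix $A$, $B$ or $P$ has at most $n$ rows and at most $n$ columns. For (D1)–(D3) the given matrix is $A$. The first group is:

- **(M1)** (Minimax) For every $B$ there are probability vectors $x,y$ and a real $v$ with $Bx\ge ve$ and $B^\top y\le ve$.
- **(M2)** (Symmetric minimax) Every game with a skew-symmetric matrix $P$ has a solution.
- **(M3)** (Ville) Either $Bx\ge0$ for some $0\ne x\ge0$, or $B^\top y<0$ for some $y\ge0$.
- **(M4)** (Gordan) Either $Ax=0$ for some $0\ne x\ge0$, or $A^\top y<0$ for some $y$.

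The second group is:

- **(D1)** (Strong duality) If (1) and (2) are feasible, they have feasible solutions with $c^\top x=b^\top y$.
- **(D2)** (No gap) If (1) and (2) both have optimal solutions, their optimal values agree.
- **(D3)** (Dantzig) The game (3) has a solution with $t+b^\top y-c^\top x>0$.
- **(D4)** (Farkas) Either $Ax=b$ for some $x\ge0$, or $A^\top y\le0$ and $b^\top y>0$ for some $y$.
- **(D5)** (Tucker) There are $x\ge0$ and $y$ with $Ax=0$, $A^\top y\le0$ and $x-A^\top y>0$.
- **(D6)** (Stiemke) Either $Ax=0$ for some $x>0$, or $0\ne A^\top y\ge0$ for some $y$.
- **(D7)** (Rank) There is a largest $k\ge0$ such that $A$ has a nonzero minor of order $k$, the empty minor being 1.
- **(D8)** (Bound on minors) There is $\delta>0$ such that every nonzero minor of $A$ has absolute value at least $\delta$.

**Theorem 1** *$\mathsf{RCA}_0^*$ proves that, for every $n\ge1$, each of (D1)–(D8) for size $n$ is equivalent to $\mathrm{Ind}(n)$.*

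**Theorem 2** *$\mathsf{RCA}_0^*$ proves that, for every $n\ge1$, each of (M1)–(M4) for size $n$ is equivalent to "WKL or $\mathrm{Ind}(n)$".*

Here $n$ is a variable of the theory. For each particular numeral, $\mathrm{Ind}(n)$ is provable. What is at stake is a single proof for all sizes, and counterexamples have nonstandard size.

For the lower bound we allow a much richer background. Let $\mathsf T$ consist of $\mathsf{RCA}_0^*$, WKL, and all true $\Pi^0_2$ sentences. These are the true first-order sentences $\forall u\,\exists v\,\theta$ with $\theta$ bounded. They include the termination and running-time bounds of every correct LP algorithm on rational input. By Theorem 2, $\mathsf T$ proves (M1)–(M4) for all sizes.

**Theorem 3** *Let $f$ be a computable function with positive integer values, and let (D) be any one of (D1)–(D8). Then $\mathsf T$ proves*

$$\text{for all } n\ge1:\quad \mathrm{Ind}(f(n))\ \to\ \text{(D) for size } n \tag{5}$$

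*if and only if there is $\varepsilon>0$ with $f(n)\ge n^\varepsilon$ for all large $n$.*

**Corollary 4** *There is a nonstandard model of $\mathsf T$ in which (M1)–(M4) hold for all sizes, and every finite game with any number of players has a Nash equilibrium, and yet:*

*(a) some problem (1) in two variables and its dual attain the optimal values $1$ and $0$;*

*(b) every solution of the Dantzig game of this pair has $t=b^\top y-c^\top x=0$;*

*(c) Farkas' Lemma fails for a system of three equations whose matrix has rank three and no zero column.*

Thus the chain (4) gains strength exactly between Gordan and Tucker. The elimination used there includes finding the rank of a real matrix. By Theorem 1, over $\mathsf{RCA}_0^*$ the existence of ranks already implies Farkas' Lemma, without any game. The same holds for the bound (D8) on which Adler's single-game reduction rests.

None of this affects the correctness of the published proofs, which use induction freely. Our bounds concern axioms and the length of inductions. They are not bounds on running time or on the number of oracle calls.

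The closest earlier results come from constructive and computable analysis. Bridges (2004) showed that the existence of solutions of matrix games is not constructively provable. Berger and Svindland (2022) studied the constructive content of Farkas' Lemma and its relatives. Pauly (2010) measured the noncomputability of equilibria by a form of division that tolerates $0/0$, and we borrow that device in Sect. 4. The basic obstructions in those settings occur in fixed dimension, where a classical case distinction removes them, whereas ours persist under classical logic.

In reverse mathematics, Hirst and Mummert (2016) related bases of countable vector spaces of bounded dimension to $\Sigma^0_2$ induction. Statements equivalent to "WKL or $\Sigma^0_2$ induction" were found by Friedman et al. (1993) and Belanger (2015). These results are over $\mathsf{RCA}_0$, which proves all twelve statements above. We know of no earlier separation of the Minimax Theorem from LP duality over a classical base theory.

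Sections 3 and 4 prove Theorems 1 and 2, and all reasoning there takes place in $\mathsf{RCA}_0^*$. Section 5 constructs the model.

## 3 Equivalence of Farkas' lemma and induction

An *$n$-counter* is a nondecreasing function $\kappa:\mathbb N\to\{0,\dots,n\}$. It *stops* if it is eventually constant. The next lemma restates known facts about $\Sigma^0_1$ cuts (see Kołodziejczyk et al. 2020).

**Lemma 5** *(a) $\mathrm{Ind}(n)$ holds if and only if every $n$-counter stops.*

*(b) Let $q$ be a fixed polynomial and $n\ge1$. Then $\mathrm{Ind}(n)$ implies $\mathrm{Ind}(n')$ for all $n'\le q(n)$.*

*Proof* (a) If an $n$-counter $\kappa$ does not stop, the formula $\exists k\,(\kappa(k)>i)$ violates $\mathrm{Ind}(n)$.

Conversely, suppose that $\varphi(i)=\exists s\,\theta(i,s)$ violates $\mathrm{Ind}(n)$. Let $\kappa(k)$ be the least $i$ such that $\theta(i,s)$ fails for all $s\le k$. This is an $n$-counter. If $\kappa(k)=i$, then $i=0$ or $\varphi(i-1)$ holds. So $\varphi(i)$ holds, and $\kappa$ later exceeds $i$.

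(b) Write an $(n^2+2n)$-counter as $(n+1)\kappa_1+\kappa_2$ with $0\le\kappa_1,\kappa_2\le n$. Then $\kappa_1$ is an $n$-counter, so it stops. From then on $\kappa_2$ is nondecreasing, so it stops too. Repeat this a fixed number of times, and note that a counter with a smaller bound is also a counter with a larger one. □

Every 1-counter stops, so $\mathrm{Ind}(n)$ is provable for each numeral $n$.

### 3.1 Counterexamples when induction fails

Suppose that $\mathrm{Ind}(n)$ fails, and put $r=\lfloor n/5\rfloor$. By Lemma 5, $r\ge3$ and some $r$-counter $\kappa$ does not stop.

For $i\ge1$, write $i\in I$ if $\kappa(k)\ge i$ for some $k$, and let $s_i$ be the least such $k$. The notation $i\in I$ abbreviates a $\Sigma^0_1$ formula; $I$ is not a set of the theory. It is an initial segment of $\{1,\dots,r\}$. Taking $i=\kappa(k)+1$ shows that

$$\text{for every } k \text{ there is } i\in I \text{ with } s_i>k. \tag{6}$$

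Define $a\in\mathbb R^r$ by setting $a_i[k]=2^{-s_i}$ if $\kappa(k)\ge i$, and $a_i[k]=0$ otherwise. An entry that changes after stage $k$ changes by less than $2^{-k}$, so $a$ is a real vector. We have $a_i=2^{-s_i}$ for $i\in I$ and $a_i=0$ otherwise. By (6),

$$a\ge0,\ \text{ and } a \text{ has arbitrarily small positive entries.} \tag{7}$$

With this vector, a finite problem can imitate the duality gaps of semi-infinite programming (Duffin and Karlovitz 1965).

**Proposition 6** *If $\mathrm{Ind}(n)$ fails, then each of (D1)–(D8) fails for size $n$.*

*Proof* We use repeatedly that $a_i^2y_i=0$ implies $a_iy_i=0$.

*(D1), (D2).* Consider

$$\min\ x_1\quad\text{s.t.}\quad a_ix_1+a_i^2x_2\ge a_i\quad(i=1,\dots,r),\qquad x\ge0. \tag{8}$$

The point $(1,0)$ is feasible. Every feasible point satisfies $x_1\ge1-a_ix_2$ whenever $a_i>0$, so $x_1\ge1$ by (7). The optimal value 1 is therefore attained. The dual is

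$$\max\ \sum_i a_iy_i\quad\text{s.t.}\quad\sum_i a_iy_i\le1,\qquad\sum_i a_i^2y_i\le0,\qquad y\ge0.$$

Its second constraint forces $a_iy_i=0$ for all $i$. Its optimal value is thus 0, attained at $y=0$.

*(D3).* Let $(y,x,t)$ solve the Dantzig game of (8). From $A^\top y\le ct$ we get $\sum_i a_i^2y_i\le0$, and so $b^\top y=0$. Then $b^\top y\ge c^\top x$ gives $x_1=0$. Finally, $Ax\ge bt$ gives $t\le a_ix_2$ whenever $a_i>0$, so $t=0$.

*(D4).* Let $A$ have the columns $(a_i,a_i^2,1)^\top$ for $i=1,\dots,r$ and the column $(0,0,-1)^\top$. Let $b=(1,0,0)^\top$. No column is zero. Two distinct positive entries of $a$, together with the last column, give a nonzero minor of order three.

If $Ax=b$ and $x\ge0$, the second equation forces $a_ix_i=0$ for all $i\le r$, which contradicts the first. If $A^\top y\le0$, the last column gives $y_3\ge0$. Then $y_1+a_iy_2\le0$ whenever $a_i>0$, and so $b^\top y=y_1\le0$.

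*(D5).* Applied to the matrix $(A\ \ {-b})$ of the last example, (D5) would give $Ax=bt$, $(x,t)\ge0$, $A^\top y\le0$ and $t+b^\top y>0$. One of the alternatives in (D4) would follow.

*(D6).* Let $A=(\Delta\ \ {-\Delta}\ \ a)$ with $\Delta=\operatorname{diag}(a_i^2)$. If $A^\top y\ge0$, then $a_i^2y_i=0$ for all $i$, so $A^\top y=0$. If $(u,w,t)>0$ lies in the kernel of $A$, then $t=a_i(w_i-u_i)\le a_i\,e^\top w$ whenever $a_i>0$. This contradicts (7).

*(D7).* A nonzero minor of $\operatorname{diag}(a)$ is a product of positive entries of $a$. By (R2) and (7), some positive entry is smaller than all of these. Including it gives a nonzero minor of larger order.

*(D8).* This fails for the one-column matrix $a$.

All the matrices used have at most $2r+1\le n$ rows and columns. □

### 3.2 Bounding the minors with a short induction

A matrix of size $n$ has exponentially many minors. Counting the nonzero ones as they reveal themselves would therefore require an induction of exponential length. To use only $\mathrm{Ind}(n)$, we show that the minors occupy only polynomially many widely separated scales. The proof uses the pigeonhole principle in the manner of Siegel's lemma.

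**Lemma 7** *Let $C$ be a rational $n\times n$ matrix and $K=10n^4$. There are no minors of $C$ whose absolute values $d_1,\dots,d_K$ satisfy*

$$0<d_i\le\tfrac12\,d_1d_2\cdots d_{i-1}\qquad(i=1,\dots,K). \tag{9}$$

*Proof* Suppose that such minors exist, and regard them as polynomials $D_1,\dots,D_K$ in $N=n^2$ variables. For $U\subseteq\{1,\dots,K\}$, put $D_U=\prod_{i\in U}D_i$ and $d_U=\prod_{i\in U}d_i$.

For each of the $2^{2^K}$ families $\mathcal F$ of such sets, form $\sum_{U\in\mathcal F}D_U$. Minors are multilinear, so this polynomial has degree at most $K$ in each variable. Its coefficients are integers of absolute value at most $2^K(n!)^K\le2^{NK}$. The number of possible polynomials is thus at most $2^E$, where

$$E=(NK+2)(K+1)^N\le2(K+1)^{2N}\le2^{8N^2+1}<2^K.$$

Here we used $K+1=10N^2+1\le16^N$. Hence two families give the same polynomial. Subtracting, we obtain an identity

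$$\sum_U\gamma_UD_U=0,\qquad\gamma_U\in\{-1,0,1\}\ \text{ not all zero}.$$

Order the sets $U$ by the number $\sum_{i\in U}2^{i-1}$. Passing from a set to the next one replaces the elements $1,\dots,i-1$ by $i$, for some $i$. By (9), this multiplies $d_U$ by at most $1/2$. When the identity is evaluated at $C$, its first term with $\gamma_U\neq0$ therefore exceeds in absolute value the sum of all later terms. This is a contradiction.

All objects in this argument have codes bounded by a fixed tower of exponentials in the data, so only induction for bounded formulas is used. □

**Proposition 8** *$\mathrm{Ind}(n)$ implies (D8) for size $n$.*

*Proof* After padding with zeros, assume that $A$ is $n\times n$. Suppose that it has arbitrarily small nonzero minors. By (R1), its minors $D(A)$ form a real vector. Put $K=10n^4$ and $t_0=1$.

We build a list of pairs $(D_i,t_i)$ in stages, starting from the empty list. Suppose that the list has length $l$ at stage $k$. If $l<K$ and some minor $D$ satisfies

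$$2^{2-k}\le|D(A)[k]|\le2^{-Kt_l-1}, \tag{10}$$

append $(D_{l+1},t_{l+1})=(D,k)$ for the first such $D$. Otherwise leave the list unchanged. The test is decidable. The recursion is bounded, since the list holds at most $K$ minors and $K$ numbers not exceeding $k$.

The approximation error in (10) is at most $2^{-k}\le|D(A)[k]|/4$. Thus every listed minor satisfies

$$2^{-t_i}<|D_i(A)|<2^{-Kt_{i-1}}. \tag{11}$$

In particular, the $t_i$ increase.

The length of the list is a $K$-counter, so by Lemma 5 it stops at some value $l$. If $l<K$, choose a minor with $0<|D(A)|<2^{-Kt_l-2}$. It satisfies (10) for all large $k$, so the list grows again. Hence $l=K$.

By (R2), the $2K$ strict inequalities (11) remain valid when $A$ is replaced by a sufficiently close rational matrix $C$. Put $d_i=|D_i(C)|$. Then

$$0<d_i<2^{-Kt_{i-1}}\le\tfrac12\,2^{-(t_1+\dots+t_{i-1})}\le\tfrac12\,d_1\cdots d_{i-1},$$

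contrary to Lemma 7. □

### 3.3 From the bound on minors to duality

Once the signs of all minors are available as a finite table, pivoting needs no further induction. We use the least-index rule of Bland (1977) for feasibility problems, as in Avis and Kaluzny (2004). We repeat the argument to show that it stays within the base theory. From here on, $\mathrm{Id}$ denotes an identity matrix.

**Lemma 9** *Suppose that the nonzero minors of $(A\ \ \mathrm{Id}\ \ b)$ are bounded away from zero. Then either $Ax\le b$ for some $x\ge0$, or $A^\top y\ge0$ and $b^\top y<0$ for some $y\ge0$. For rational data the hypothesis always holds, and the vector obtained is rational.*

*Proof* Let $W=(A\ \ \mathrm{Id})$ have $N$ columns. One sufficiently accurate approximation determines the signs of all minors of $(W\ \ b)$. By Cramer's rule, this finite table determines the signs in the tableau $W_\beta^{-1}(W\ \ b)$ for every basis $\beta$.

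Start from the basis formed by the columns of $\mathrm{Id}$. If the basic solution of $Wz=b$ is nonnegative, stop with the first alternative. Otherwise let $i$ be the least index with $z_i<0$. Let $y^\top$ be the row of $W_\beta^{-1}$ belonging to $i$, and put $\rho=W^\top y$. Note that $y^\top b=z_i<0$. If $\rho\ge0$, stop with the second alternative. Otherwise replace $i$ in the basis by the least $j$ with $\rho_j<0$.

The sequence of bases is defined from the finite table by bounded recursion. If it lasts for $2^N$ steps, it contains a cycle. Let $q$ be the largest index whose membership in the basis changes during the cycle. Take $z$ from a step at which $q$ leaves, and take $y,\rho$ from a step at which $q$ enters.

Then $z_q,\rho_q<0$, and $z_j,\rho_j\ge0$ for $j<q$. An index $j>q$ is either nonbasic throughout the cycle, so that $z_j=0$, or basic throughout, so that $\rho_j=0$. Hence $y^\top b=\rho^\top z>0$, a contradiction.

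For rational data, the hypothesis follows by clearing denominators, and all tableaus are rational. □

The next statement is a form of the theorem of Tucker (1956) on skew-symmetric matrices.

**Lemma 10** *Let $P$ be skew-symmetric of order $N$. If $\mathrm{Ind}(N)$ holds or $P$ is rational, there is $z\ge0$ with $Pz\ge0$ and $z+Pz\ge e$. If $P$ is rational, $z$ can be taken rational.*

*Proof* Apply Lemma 9 to the system $-Pz\le0$, $-z-Pz\le-e$, $z\ge0$. For real data, its hypothesis follows from Lemma 5(b) and Proposition 8. The second alternative would give $u,w\ge0$ with $P(u+w)\ge w$ and $e^\top w>0$. But then

$$0=(u+w)^\top P(u+w)\ge(u+w)^\top w\ge w^\top w>0.\qquad\square$$

*Proof of Theorem 1* One direction is Proposition 6. For the other, assume $\mathrm{Ind}(n)$. Proposition 8 gives (D8). The signs of the minors then form a finite table, which gives (D7).

By Lemma 5(b), Lemma 10 applies to matrices of order at most $3n$. Applying it to (3) and normalizing $z$ gives (D3).

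For (D1), let $(y,x,t)$ be as in (D3), and let $x^0,y^0$ be feasible for (1) and (2). If $t=0$, then $Ax\ge0$, $A^\top y\le0$ and $b^\top y>c^\top x$. This contradicts

$$b^\top y\le(Ax^0)^\top y\le0\le(y^0)^\top Ax\le c^\top x.$$

So $t>0$. The vectors $x/t$ and $y/t$ are feasible, and by weak duality their objective values are equal. This proves (D1), and (D2) follows.

Next, apply Lemma 10 to

$$\begin{pmatrix}0&0&A\\0&0&-A\\-A^\top&A^\top&0\end{pmatrix}.$$

Writing $z=(y',y'',x)$ and $y=y'-y''$ gives (D5). If $A^\top y=0$, then $x>0$; otherwise $0\ne A^\top(-y)\ge0$. This gives (D6). □

## 4 The strength of the minimax theorem

The Minimax Theorem has both inductive proofs and proofs by compactness. We show that either principle suffices, and then that at least one of them is necessary. The first lemma is the usual compactness argument.

**Lemma 11** *Assume WKL. Let $g$ be the minimum of finitely many polynomials with real coefficients in $d$ variables. Suppose that for every $k$ some rational $z\in[0,1]^d$ has $g(z)\ge-2^{-k}$. Then $g(z)\ge0$ for some real $z\in[0,1]^d$.*

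*Proof* After division by a positive integer, we may assume that $g$ is 1-Lipschitz on the cube in the maximum norm. Read the first $dl$ bits of a binary string $\sigma$ as $l$ successive binary digits of each of $d$ coordinates, interleaved. This gives a dyadic point $z_l(\sigma)$. Consider the tree of all strings $\sigma$ such that

$$g(z_l(\sigma))[l]\ge-3\cdot2^{-l}\qquad\text{whenever } dl\le|\sigma|.$$

Given $k$, take a rational $z$ as in the hypothesis, and a string $\sigma$ of length $dk$ with $0\le z-z_k(\sigma)\le2^{-k}e$. For $l\le k$, the point $z_l(\sigma)$ is within $2^{-l}$ of $z$. Hence $\sigma$ lies in the tree, and the tree is infinite.

The points $z_l$ along an infinite path form a real vector $z$ with $g(z)\ge-5\cdot2^{-l}$ for all $l$. □

For the converse, we use a single instance of Gordan's Theorem to carry out $r$ divisions at once, without knowing which divisors vanish. When induction fails, the quotients encode a path through a given tree.

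**Proposition 12** *Suppose that some $r$-counter does not stop, and that (M4) holds for $2r\times(2r+1)$ matrices. Then WKL holds.*

*Proof* Let $\kappa$, $I$, $s_i$ and $a$ be as in Subsect. 3.1.

*Step 1. If $p\in\mathbb R^r$ and $0\le p\le a$, then there is $\xi\in\mathbb R^r$ with $a_i\xi_i=p_i$ for all $i$.*

Apply (M4) to

$$\begin{pmatrix}\operatorname{diag}(a)&0&-p\\ \mathrm{Id}&\mathrm{Id}&-e\end{pmatrix}.$$

The second alternative would give $u,v$ with $a_iu_i+v_i<0$ and $v_i<0$ for all $i$, and with $p^\top u+e^\top v>0$. This is impossible, since $p_iu_i+v_i\le\max(a_iu_i+v_i,\,v_i)$.

So there is a nonzero $(x,w,t)\ge0$ with $a_ix_i=p_it$ and $x+w=te$. Necessarily $t>0$, and we take $\xi=x/t$.

*Step 2. For every $\Sigma^0_1$ formula $\psi(j)=\exists s\,\theta(j,s)$ there is a function $h:\mathbb N\to\{1,\dots,r+1\}$ such that*

$$\psi(j)\iff h(j)\in I. \tag{12}$$

For $i\in I$, define the finite set $E_i$ and the rational number $\zeta_i$ by

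$$E_i=\{j\le s_i:\ \theta(j,s)\text{ for some } s\le s_i\},\qquad\zeta_i=\sum_{j\in E_i}4^{-j-1}.$$

Set $p_i[k]=2^{-s_i}\zeta_i$ if $\kappa(k)\ge i$, and $p_i[k]=0$ otherwise. This is a real vector with $0\le p\le a$. Step 1 gives $\xi\in\mathbb R^r$ with $\xi_i=\zeta_i$ for all $i\in I$. For all $j$ and all $1\le i\le r$, put

$$\nu(i,j)=\Big\lfloor4^{j+1}\,\xi_i[2j+5]+\tfrac12\Big\rfloor.$$

Let $i\in I$. The fractional part of $4^{j+1}\zeta_i$ is less than $1/3$, and its integer part is odd exactly when $j\in E_i$. Replacing $\zeta_i$ by $\xi_i[2j+5]$ changes this number by at most $1/8$. Hence, for $i\in I$, $\nu(i,j)$ is odd exactly when $j\in E_i$.

Let $h(j)$ be the least $i\le r$ with $\nu(i,j)$ odd, and let $h(j)=r+1$ if there is none. If $h(j)\in I$, then $j\in E_{h(j)}$, so $\psi(j)$ holds. If $\psi(j)$ holds, then by (6) we have $j\in E_i$ for some $i\in I$. So $h(j)\le i$, and $h(j)\in I$. This proves (12).

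*Step 3. Every infinite binary tree has a path.*

This step follows the usual derivation of WKL from $\Sigma^0_1$ separation (Simpson 2009, Lemma IV.4.4), whose validity in $\mathsf{RCA}_0^*$ is noted by Fiori-Carones et al. (2021).

Say that a string $\tau$ *reaches* $k\ge|\tau|$ if it has an extension of length $k$ in the tree. For nonempty $\tau$, let $\psi(\tau)$ say that $\tau$ reaches some level that its sibling does not reach. Two siblings cannot both satisfy $\psi$.

Code strings by numbers and take $h$ from Step 2. Since $I$ is an initial segment, a string that satisfies $\psi$ has a smaller value of $h$ than its sibling. Let $\sigma_0$ be the empty string. Let $\sigma_{l+1}$ be the child of $\sigma_l$ with the smaller value of $h$, taking the left child in a tie. This is a bounded recursion.

Fix $k$. The statement "$\sigma_l$ reaches $k$" is decidable, and it holds for $l=0$. Suppose that it holds for some $l<k$, so that a child of $\sigma_l$ reaches $k$. If $\sigma_{l+1}$ did not reach $k$, its sibling would satisfy $\psi$ and would have been chosen instead. By induction, $\sigma_k$ lies in the tree. As $k$ was arbitrary, the strings $\sigma_l$ form a path. □

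*Proof of Theorem 2* We first check the familiar substitutions.

*(M2) for order $m+d+1$ gives (M1) for $m\times d$ matrices.* Add a constant so that all entries of $B$ are at least 1. Solve (3) with $A=B$, $b=e$ and $c=e$. This gives

$$Bx\ge te,\qquad B^\top y\le te,\qquad e^\top y\ge e^\top x.$$

If $t=0$, then $y=0$ and hence $x=0$, which is impossible. So $t>0$ and $e^\top x>0$. From $t\,e^\top y\le y^\top Bx\le t\,e^\top x$ we get $e^\top y=e^\top x$. Dividing $x$, $y$ and $t$ by this number gives (M1).

*(M1) gives (M3) for the same matrix.* The first alternative holds if $v\ge0$, and the second if $v<0$.

*(M3) for $(m+1)\times d$ matrices gives (M4) for $m\times d$ matrices.* Let $B$ be $A$ with the row $-e^\top A$ appended. Then $Bx\ge0$ implies $Ax=0$, and $B^\top(y,\eta)=A^\top(y-\eta e)$.

Now assume $\mathrm{Ind}(n)$. Lemmas 5(b) and 10 give (M2) for all orders up to $2n+2$. All four statements follow for size $n$.

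Assume instead WKL, and let $P$ be skew-symmetric of any order. By Lemma 10, the rational skew-symmetric game $(P[k]-P[k]^\top)/2$ has a rational solution $z$. It satisfies $Pz\ge-2^{-k}e$. Apply Lemma 11 to the entries of $Pz$ and the polynomials $\pm(e^\top z-1)$. This gives (M2), and hence all four statements, for every size.

Finally, suppose that one of (M1)–(M4) holds for size $n$ and that $\mathrm{Ind}(n)$ fails. As in Subsect. 3.1, $r=\lfloor n/5\rfloor$ is at least 3, and some $r$-counter does not stop. Since $4r+3\le n$, the substitutions above give (M4) for $2r\times(2r+1)$ matrices. Proposition 12 yields WKL. □

## 5 A model with the minimax theorem and a duality gap

We now reason in ordinary mathematics. We need one result from Sect. 4 of Simpson and Smith (1986), which we state only for models of true arithmetic. A subset of such a model $M$ is *$M$-finite* if it is a finite set in the sense of $M$, coded by an element of $M$.

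**Lemma 13** (Simpson and Smith) *Let $M$ be an elementary extension of the natural numbers, and let $J$ be a proper initial segment of $M$ closed under successor, addition, multiplication and exponentiation. Then $J$, together with the sets $F\cap J$ for $M$-finite $F$, is a model of $\mathsf{RCA}_0^*$ and WKL.*

We choose $J$ by the nested-interval method of Kirby and Paris (1977), so that short counters stop and a longer one does not.

**Proposition 14** *Let $f$ be a computable function with positive integer values. Suppose that for every $j$ there is $n$ with $(f(n)+2)^j\le n$. Then there is a model of $\mathsf T$ with an element $n$ for which $\mathrm{Ind}(f(n))$ holds and $\mathrm{Ind}(n)$ fails.*

*Proof* Let $M$ be a countable proper elementary extension of the natural numbers. Choose a nonstandard $j\in M$, and then $n\in M$ such that $\ell=f(n)$ satisfies $(\ell+2)^j\le n$.

Let $G$ be a strictly increasing, arithmetically definable function with $G(x)>x$ that eventually dominates every computable function. A suitable version of the busy beaver function will do. Choose $s_0\in M$ larger than $n$ and larger than the code of the computation of $f(n)$. Inside $M$, form the sequence $s_{i+1}=G(s_i)$ for $i<n$.

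Externally, list the $M$-finite sets of cardinality at most $\ell$ as $F_1,F_2,\dots$. For standard $k$ we define nested intervals $[u_k,v_k]$ of length $(\ell+2)^{j-k}$, starting from $[0,(\ell+2)^j]$.

Given $[u_{k-1},v_{k-1}]$, cut it into $\ell+2$ consecutive intervals of equal length and discard the first. The remaining $\ell+1$ intervals $[u,v]$ determine disjoint ranges $[s_u,s_v)$. By the pigeonhole principle in $M$, one of these ranges misses $F_k$. Take the corresponding interval as $[u_k,v_k]$. Thus

$$u_{k-1}<u_k,\qquad F_k\cap[s_{u_k},s_{v_k})=\emptyset. \tag{13}$$

Let

$$J=\{x\in M:\ x<s_{u_k}\text{ for some standard }k\}.$$

This initial segment contains every $s_{u_k}$, lies below every $s_{v_k}$, and is closed under $G$. By Lemma 13 it gives a model of $\mathsf{RCA}_0^*$ and WKL.

Consider a true sentence $\forall x\,\exists y\,\theta$ with $\theta$ bounded. Its least-witness function is computable. So for all $w$ beyond some standard number, every $x\le w$ has a witness $y\le G(w)$. This statement holds in $M$, and therefore the sentence holds in $J$. We thus have a model of $\mathsf T$. It satisfies $f(n)=\ell$, because $s_0\in J$.

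The function $\kappa(x)=|\{i<n:s_i\le x\}|$, restricted to $J$, is an $n$-counter of the model. We have $\kappa(s_{u_k})=u_k+1$, and the points $s_{u_k}$ are cofinal in $J$. So $\kappa$ does not stop, and $\mathrm{Ind}(n)$ fails.

Now let $\lambda$ be any $\ell$-counter of the model. Its set of jumps $S=\{x:\lambda(x+1)>\lambda(x)\}$ has the form $F\cap J$ with $F$ $M$-finite. For every $x\in J$, at most $\ell$ elements of $S$ lie below $x$. This count is the same in $J$ and in $M$, because $J$ is closed under exponentiation.

So $S$ is contained in the set formed by the first $\min(\ell,|F|)$ elements of $F$, and this set is some $F_k$. Since $J$ lies below $s_{v_k}$, (13) shows that $S$ lies below $s_{u_k}\in J$. Hence $\lambda$ stops, and $\mathrm{Ind}(\ell)$ holds. □

*Proof of Theorem 3* The growth condition on $f$ is equivalent to the existence of a standard $j$ such that $n<(f(n)+2)^j$ for all $n$.

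If such a $j$ exists, then $\mathsf T$ proves this inequality and the totality of $f$, since both are expressed by true $\Pi^0_2$ sentences. Lemma 5(b) and Theorem 1 then give (5).

If no such $j$ exists, Proposition 14 applies. By Theorem 1, (5) is false in the resulting model. □

*Proof of Corollary 4* Take the model of Proposition 14 for the constant function $f=1$. Theorem 2 gives (M1)–(M4) for all sizes. The examples in the proof of Proposition 6 give (a), (b) and (c).

It remains to check Nash's theorem. It is a true $\Pi^0_2$ sentence that every finite game with rational payoffs has, for every $k$, a rational mixed profile from which no player gains more than $2^{-k}$ by deviating. Applied to rational approximations of real payoffs, it gives arbitrarily accurate rational approximate equilibria of any finite game in the model. The equilibrium conditions form a finite list of non-strict polynomial inequalities on a unit cube. Lemma 11 therefore supplies an exact equilibrium. □
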